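\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Fb}{\overline F}

\begin{document}
\begin{frontmatter}

\title{Computing with the Clocks of Finite Controlled Stochastic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a controlled stochastic automaton, a paused activity retains its
unfinished work. We ask whether a finite-memory policy can use this
hidden random quantity in place of a tape. The policies considered
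observe states and the order of completions, but no times.

Call a law \emph{heavy} if it has a bounded density and its hazard rate
lies between $\beta/x$ and $\alpha/x$ for large $x$, where
$0<\beta\leq\alpha<1$. Pareto laws of index below one are heavy. For
every heavy law, we show that six auxiliary activities with that law,
each with two positive processing rates and a pause, allow a
finite-memory policy to simulate any tape-augmented policy on a finite
plant that can be paused. The probability of ever making an error can be
made arbitrarily small. A larger fixed number of activities needs only
the rates $0$ and $1$. Consequently, for finite-state generalized
semi-Markov processes with six pausable clocks of one heavy law,
reachability probabilities cannot be approximated, and recurrence is
undecidable even for irreducible processes. Recurrence is
$\Pi^0_2$-complete for Pareto laws of rational index below one.

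In contrast, if all laws are continuous with finite mean and unbounded
support, then under finite-memory policies the almost-sure
$\omega$-regular properties are those of the exponential model, and
every aperiodic sequence is generated with probability zero. For Pareto
laws, the threshold is therefore at index one. The index one itself is
not settled.
\end{abstract}

\end{frontmatter}

\section{Introduction}

What a controller can achieve depends on its memory. In the framework of
controlled stochastic activity networks, Movaghar \cite{Movaghar}
measures this dependence by a hierarchy of policies. On finite
controlled automata, finite-memory policies yield the regular languages,
stack-augmented policies the context-free languages, and tape-augmented
policies the recursive languages.

The same framework has a stochastic level. In a \emph{controlled
stochastic automaton} (CSA), each activity draws a random amount of
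work, and the policy chooses the rate at which that work is processed.
The rate may be zero, and unfinished work is retained. As noted in
\cite{Movaghar}, non-exponential laws may then require the state to be
augmented with timing information. The policy hierarchy and the timing
mechanism are, however, developed separately. We connect them by asking:
\begin{quote}
\emph{Can a finite-memory policy use the timing information of a finite
CSA as its tape?}
\end{quote}

\subsection{Motivation from Preemptive Scheduling}

A scheduler that suspends and resumes a fixed set of tasks is a finite
CSA under a finite-memory policy. It is natural to analyze such a system
through its finite transition graph, since the unfinished work appears
to be a very poor storage medium. The scheduler cannot write a value,
because all work is drawn at random. It cannot read a value, because it
sees only which task finishes first. Each such observation destroys one
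of the values compared. Moreover, for laws of unbounded support, every
outcome of every race has positive probability.

We show that the graph does determine the qualitative behavior when the
laws are continuous with finite mean and unbounded support. With Pareto
laws of index below one, the same kind of scheduler can run an arbitrary
program forever without error, with probability as close to one as
desired.

\subsection{Overview of the Model and Contributions}

\textbf{1. Heavy-Tailed Timing.}
Suppose that one activity runs to completion while a second runs beside
it, restarting whenever it completes. For a heavy law, the work left in
the second activity is of the same order as the work consumed in the
first. Repeating this transfer with a speed-up gives a Markov chain
whose logarithm grows linearly, with fluctuations of square-root order.
A race between two independent copies of the chain therefore reveals
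which has made more steps, unless the two step counts are close. This
lets a finite controller approximately double a step count without
knowing the drift of the chain. We store counters in the ratios of step
counts. All step counts grow geometrically, so the relative errors are
summable.

\textbf{2. Finite-Mean Timing.}
With finite means, long requirements supply only a small amount of work
per race. On the other hand, a finite controller cannot prevent chance
from leading it to process or discard any long requirement that it might
later use. Comparing these two rates shows that, infinitely often, all
relevant activities are young at once.

\subsection{Contributions}

All laws are continuous, and all policies are deterministic and untimed.
Heavy laws are specified in Definition~\ref{def:heavy}. We prove the
following.
\begin{enumerate}
\item For every heavy law, six pausable auxiliary activities allow a
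finite-memory policy to reproduce any tape-augmented policy on a finite
CSA that is paused while the controller computes. The error is at most
$\varepsilon$ in total variation over the entire infinite trajectory of
the plant (Theorem~\ref{thm:tape}).

\item For finite closed systems with six pausable activities of one
heavy law, reachability probabilities are not approximable, and
recurrence in irreducible systems is $\Pi^0_2$-hard. It is
$\Pi^0_2$-complete for Pareto laws of rational index below one
(Theorem~\ref{thm:undec}).

\item For laws of finite mean and unbounded support, almost every
execution of a finite closed system is fair. This allows zero rates and
reactivation, and requires no densities (Theorem~\ref{thm:fair}).

\item These results give a dichotomy for Pareto laws of every index
other than one (Corollary~\ref{cor:pareto}).
\end{enumerate}

\subsection{Organization of the Paper}

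Section~2 reviews earlier work, and Section~3 fixes the model. Section~4
treats heavy laws, and Section~5 treats laws of finite mean. Section~6
lists the cases that remain open.

\section{Related Work}

\subsection{Recurrence in Generalized Semi-Markov Processes}

A finite CSA under a finite-memory policy is a finite-state generalized
semi-Markov process (GSMP) with speeds. The closest earlier work is that
of Glynn and Haas \cite{GH15}. They consider irreducible finite-state
GSMPs in which zero, one, or at least two simultaneously active clocks
have infinite mean. They establish positive recurrence, null recurrence,
and possible transience, respectively. Thus the fact that heavy tails
can defeat the transition graph is theirs. We show that, when clocks can
be paused, heavy tails support universal computation, so that no
effective criterion for recurrence exists.

The stability theory for finite means \cite{Haas,GH06} works with
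positive speeds and positive density components.
Theorem~\ref{thm:fair} has a weaker conclusion than positive recurrence
and assumes unbounded support, but it needs neither of those hypotheses.
Allowing zero speeds is necessary for our comparison, since the
simulation uses them.

\subsection{Verification of Stochastic Timed Systems}

Qualitative verification of GSMPs goes back to Alur, Courcoubetis and
Dill \cite{ACD}. Br\'azdil et al.\ \cite{BKKR} show that two fixed-delay
events can cause unstable behavior. They prove stability for a class
with unit speeds, finite means and restricted fixed delays; see also
\cite{BBBC}. D'Argenio et al.\ \cite{DGHS} compare schedulers for
stochastic automata according to the timing information they observe.

Reachability is undecidable for automata with stopwatches \cite{HKPV}.
Approximate reachability is undecidable for stochastic hybrid systems
with continuous delay distributions \cite{BBRRV}. Those models have
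guards that compare continuous variables exactly. Our systems have no
guards and no fixed delays, and every continuous quantity is a
remainder of an independent sample from one law. We know of no earlier
bounded-error simulation of Turing machines in this setting.

\subsection{Sources of the Techniques}

That renewal overshoots are of the order of the level for tail indices
in $(0,1)$ is the Dynkin--Lamperti phenomenon
\cite[Section~XIV.3]{Feller}. Menshikov, Petritis and Wade \cite{MPW}
classify recurrence for a related process, a heavy-tailed walk that
repeatedly overshoots the common origin of several half-lines. Making
errors summable by increasing the accuracy at every step is a known
device, used for example in stochastic chemical computation \cite{SCWB}.
Restarting a counter program with a growing budget is also standard;
compare \cite{Mayr}. We use Minsky's simulation of Turing machines by
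two counters \cite{Minsky} and textbook martingale theorems \cite{HH}.
The renewal estimates that we need are proved below.

\section{Stochastic Models}

\subsection{Model Structure}

\begin{definition}[Finite controlled stochastic automaton
{\cite{Movaghar}}]
A \emph{finite CSA} is a tuple
$\mathcal V=(Q,\Sigma,C,P,\nu_0,(F_a)_{a\in\Sigma},\rho,\Pi)$, where:
\begin{itemize}
\item $Q$, $\Sigma$ and $C$ are finite sets of states, activities and
controls, and $\nu_0$ is an initial distribution on $Q$;
\item each $P(q,a,c,\cdot)$ is either zero or a distribution on $Q$; in
the latter case $a$ is \emph{enabled} at $q$ and $c$ is
\emph{admissible} for it;
\item $F_a$ is the law of the work required by activity $a$;
\item $\rho(q,a,c)\geq0$ is a processing rate, and $\Pi(q,a)$ is a
Boolean reactivation predicate.
\end{itemize}
\end{definition}

Throughout, each $F_a$ is a continuous distribution function with
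$F_a(0)=0$. We write $\Fb=1-F$.

\begin{definition}[Heavy law]\label{def:heavy}
A law $F$ is \emph{heavy} if it has unbounded support and a bounded
density $f$, and there are $0<\beta\leq\alpha<1$ and $x_0\geq1$ such
that
\begin{equation}\label{eq:hazard}
\frac{\beta}{x}\leq\frac{f(x)}{\Fb(x)}\leq\frac{\alpha}{x}
\qquad(x\geq x_0).
\end{equation}
\end{definition}

The \emph{Pareto law of index $\alpha>0$} has $\Fb(x)=(1+x)^{-\alpha}$.
It is heavy for $\alpha<1$ and has finite mean for $\alpha>1$.

\subsection{Model Behavior}

Each enabled activity $a$ holds a \emph{requirement}, drawn
independently from $F_a$. The part already processed is its \emph{age},
and the rest is its \emph{residual}. An activity of age zero is
\emph{fresh}. Initially all enabled activities are fresh. We assign age
zero to disabled activities.

Before each race, the policy selects a \emph{contingent action} $b$,
which assigns an admissible control to every enabled activity. In state
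$q$, activity $a$ is processed at rate $\rho(q,a,b(a))$. It \emph{runs}
if this rate is positive and is \emph{paused} otherwise. The first
activity $a$ whose residual reaches zero completes, and the next state
$q'$ is drawn from $P(q,a,b(a),\cdot)$. An activity $a'$ enabled at $q'$
draws a new requirement if it has just completed, was disabled, or
satisfies $\Pi(q',a')$. Otherwise it keeps its requirement and age. If
no activity runs, the execution stops.

Along a fixed sequence of states, actions and winners, each residual is
the current requirement minus a linear combination of completed
requirements. Continuity therefore excludes ties almost surely. Let
$\mathcal F_n$ record the states, winners and durations up to the start
of race $n$. About a current requirement, this history reveals only that
it exceeds its age. Hence the residuals are conditionally independent
given $\mathcal F_n$, and an enabled activity $a$ of age $w$ satisfies
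\begin{equation}\label{eq:residual}
\Pr(\text{residual of }a>x\mid\mathcal F_n)=\Fb_a(w+x)/\Fb_a(w).
\end{equation}

\subsection{Policy Types}

\begin{definition}[Untimed policies]
A \emph{policy} maps each history $q_0a_0q_1\cdots q_n$ to a contingent
action at $q_n$. It is \emph{finite-memory} if a finite transducer
computes this map. It is \emph{tape-augmented} if the map is total and
computable.
\end{definition}

\begin{definition}[Closed system]
A \emph{closed system} is a finite CSA with exactly one contingent
action in each state, under which some activity runs. Its \emph{graph}
has an edge $(s,a,s')$ when $a$ runs in $s$ and its completion can lead
to $s'$. The system is \emph{irreducible} if this graph is strongly
connected. A state is \emph{recurrent} if it is almost surely visited
infinitely often. If edges are labeled with finite words, possibly
empty, an execution \emph{generates} the concatenation of its labels.
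\end{definition}

The product of a finite CSA with a finite-memory policy is a closed
system, after a dummy activity is added at states where nothing runs. In
decision problems, rates and transition probabilities are rational.

\section{Heavy-Tailed Models}

Fix a heavy law $F$. Constants in this section may depend on $F$ and on
the parameters $k,\lambda$ introduced below.

\subsection{Residual Estimates}

Let $R(t)$ be the residual of an initially fresh activity that has
received $t\geq0$ units of processing, drawing a new requirement at each
completion. Thus $R(0)$ has law $F$. Put
\[
\hat t=\max(t,1),\qquad z(t)=\log\hat t .
\]

\begin{lemma}[Residuals are of the order of the elapsed work]
\label{lem:residual}
There are $\gamma>0$ and $K_1<\infty$ such that:
\begin{enumerate}
\item[(a)] $\E R(t)^{-\gamma}\leq K_1\hat t^{\,-\gamma}$ for all $t\geq0$;
\item[(b)] $\E R(t)^{\gamma}\leq K_1\hat t^{\,\gamma}$ for all $t\geq0$;
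\item[(c)] for every $D$ there is $\eta>0$ such that, whenever
$|z(t)-z(t')|\leq D$, the variables $R(t)$ and $R(t')$ can be coupled to
agree with probability at least $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:hazard} gives
$(y/x)^{-\alpha}\leq\Fb(y)/\Fb(x)\leq(y/x)^{-\beta}$ for
$y\geq x\geq x_0$. Since $f$ is bounded and $\Fb(x_0)>0$, there is
$K\geq1$ such that
\begin{equation}\label{eq:global}
f(x)\leq K\Fb(x)/\hat x,\qquad
\Fb(ux)\leq Ku^{-\alpha}\Fb(x)\qquad(x>0,\ 0<u\leq1).
\end{equation}
Let $U=\sum_{n\geq0}F^{*n}$ be the renewal measure, and write
$U(t)=U([0,t])$. The density of $R(t)$ is
\[
\varphi_t(y)=\int_{[0,t]}f(t-u+y)\,U(du),
\quad\text{and}\quad
\int_{[0,t]}\Fb(t-u)\,U(du)=1 .
\]
It follows that $\varphi_t\leq K$ and $U(t)\Fb(t)\leq1$. Wald's
identity, applied to the requirements truncated at $t$, gives
$U(t)\int_0^t\Fb\geq t$. By \eqref{eq:global},
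$\int_0^t\Fb\leq Kt\Fb(t)/(1-\alpha)$. Therefore
\begin{equation}\label{eq:U}
(1-\alpha)/K\leq U(t)\Fb(t)\leq1\qquad(t\geq0).
\end{equation}

(a) Since $\alpha<1$, dominated convergence lets us choose
$0<\gamma<\min(\beta,1/2)$ with
\[
K^2\int_0^1\bigl((1-u)^{-\gamma}-1\bigr)u^{-1-\alpha}\,du\leq\tfrac12 .
\]
By \eqref{eq:global}, $tf(ut)$ is at most $K^2u^{-1-\alpha}\Fb(t)$ for
$u\leq1$, and at most $K\Fb(t)$ for $u\geq1$. Hence, for $t>0$,
\begin{align*}
\int_0^t(1-y/t)^{-\gamma}f(y)\,dy&\leq F(t)+\tfrac12\Fb(t)
   =1-\tfrac12\Fb(t),\\
\int_t^\infty(y/t-1)^{-\gamma}f(y)\,dy&\leq(2K+1)\Fb(t),
\end{align*}
where the second integral is split at $y=2t$.

Let $\psi_n(t)$ be the expectation of $R(t)^{-\gamma}$ on the event that
the first $n$ requirements sum to more than $t$. Then $\psi_0=0$ and
\[
\psi_{n+1}(t)=\int_0^t\psi_n(t-y)f(y)\,dy
+\int_t^\infty(y-t)^{-\gamma}f(y)\,dy .
\]
The two bounds give $\psi_n(t)\leq(4K+2)t^{-\gamma}$ by induction.
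Letting $n\to\infty$ proves (a) for $t\geq1$. For $t<1$, the bound
$\varphi_t\leq K$ gives $\E R(t)^{-\gamma}\leq2K+1$.

(b) For $y\geq t_0:=\max(t,x_0)$, we have
$\Pr(R(t)>y)\leq U(t)\Fb(y)\leq(y/t_0)^{-\beta}$. Now use $\gamma<\beta$
and $t_0\leq x_0\hat t$.

(c) Put $y_0=\max(t,t',x_0)\leq x_0e^D\hat t$. For $y\in[y_0,2y_0]$,
\eqref{eq:hazard} and \eqref{eq:U} give
\[
\varphi_t(y)\geq U(t)\,\frac{\beta\Fb(3y_0)}{3y_0}
\geq\frac{\beta(1-\alpha)}{3Ky_0}\cdot\frac{\Fb(3y_0)}{\Fb(t)} .
\]
By \eqref{eq:global}, the last ratio is at least
$\Fb(1)K^{-1}(3x_0e^D)^{-\alpha}$. The same holds for $t'$. Both
densities are thus at least $\eta/y_0$ on $[y_0,2y_0]$, for some
$\eta>0$ depending only on $F$ and $D$.
\end{proof}

\subsection{The Transfer Chain}

Put $\kappa_F=\lceil(2K_1)^{1/\gamma}\rceil$, and fix positive integers
$k,\lambda$ with $k\lambda\geq\kappa_F$. The choices of interest are
$(k,\lambda)=(1,\kappa_F)$ and $(k,\lambda)=(\kappa_F,1)$.

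\begin{definition}[Transfer chain]
The \emph{transfer chain} $(T_n)$ on $[0,\infty)$ moves from $t$ to
$\lambda(R_1(t)+\cdots+R_k(t))$, where the $R_i(t)$ are independent
copies of $R(t)$. We write $\mathcal K$ for its transition operator and
$Z_n=z(T_n)$.
\end{definition}

Convexity of $x^{-\gamma}$, subadditivity of $x^\gamma$, and
Lemma~\ref{lem:residual} give, from every starting point $t$,
\begin{equation}\label{eq:moments}
\E_te^{-\gamma(Z_1-Z_0)}\leq K_1(k\lambda)^{-\gamma}\leq\tfrac12,
\qquad
\E_te^{\gamma(Z_1-Z_0)}\leq K_2:=1+k\lambda^\gamma K_1 .
\end{equation}
Every moment of $Z_1-Z_0$ is therefore bounded uniformly in $t$. Put
$\mu=\sup_t\E_t|Z_1-Z_0|$. By Jensen's inequality,
\begin{equation}\label{eq:drift}
\delta\leq\E_t(Z_1-Z_0)\leq\mu,\qquad\delta:=\gamma^{-1}\log2 .
\end{equation}

The drift may vary with the scale. The next lemma shows that a
fluctuation nevertheless has only a proportional effect on the expected
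future position.

\begin{lemma}[Stability of the expected position]\label{lem:lip}
Let $g_n(t)=\E_tZ_n$. There is a constant $K_3$ such that
\[
|g_n(t)-g_n(t')|\leq K_3\bigl(1+|z(t)-z(t')|\bigr)
\qquad\text{for all }n,t,t'.
\]
\end{lemma}

\begin{proof}
Fix $n$ and write $g=g_n$. By \eqref{eq:drift}, $g-z$ is bounded and
$0\leq\mathcal Kg-g\leq\mu$.

\emph{Crossing a level.}
By \eqref{eq:moments} and Markov's inequality,
\begin{equation}\label{eq:green}
\sum_{j\geq0}\Pr\nolimits_t(Z_j\leq Z_0+v)\leq2e^{\gamma v}.
\end{equation}
In particular, by the strong Markov property, the expected number of
visits of $Z$ to any interval of length one is at most $2e^\gamma$.
For $h\geq z(t)$, let $\sigma=\min\{j:Z_j\geq h\}$. Then
$\E_t\sigma\leq2e^{\gamma(h-z(t))}$ by \eqref{eq:green}. Using
$x\leq\gamma^{-1}e^{\gamma x}$, we also obtain
\[
\E_t(Z_\sigma-h)
\leq\frac{K_2}{\gamma}\,\E_t\sum_{j<\sigma}e^{-\gamma(h-Z_j)}
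\leq\frac{2e^\gamma K_2}{\gamma(1-e^{-\gamma})}=:L .
\]
The constant $L$ does not depend on $t$ or $h$.

\emph{Coupling.}
Apply Lemma~\ref{lem:residual}(c) to each of the $k$ summands. This
gives $\eta>0$ such that steps from two points whose $z$-values differ
by at most $2L$ can be coupled to agree with probability at least
$\eta$. Put
\[
D=4(L+2\mu)/\eta,\qquad
\Omega=\sup\{|g(u)-g(u')|:|z(u)-z(u')|\leq D\}.
\]
The number $\Omega$ is finite because $g-z$ is bounded. Inserting
intermediate points gives
\begin{equation}\label{eq:chain}
|g(u)-g(u')|\leq
\Omega\bigl(\mathbf 1_{\{u\neq u'\}}+|z(u)-z(u')|/D\bigr).
\end{equation}

Let $z(t)\leq z(t')\leq z(t)+D$. Run the chain from $t$ until time
$\sigma$ for the level $h=z(t')$. Then take maximally coupled steps from
$T_\sigma$ and from $t'$, with results $W$ and $W'$. Since
$\Pr(Z_\sigma-h\leq2L)\geq1/2$, we have
\[
\Pr(W\neq W')\leq1-\eta/2,\qquad \E|z(W)-z(W')|\leq L+2\mu .
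\]
The martingale $g(T_j)-\sum_{i<j}(\mathcal Kg-g)(T_i)$ has increments
with bounded conditional first moments, and $\E\sigma<\infty$. Optional
stopping gives $|\E g(W)-g(t)|\leq\mu(2e^{\gamma D}+1)$. Also
$|\E g(W')-g(t')|\leq\mu$. Applying \eqref{eq:chain} to $W,W'$ and
taking the supremum over $t,t'$ yields
\[
\Omega\leq\mu(2e^{\gamma D}+2)+(1-\eta/4)\,\Omega .
\]
This bounds $\Omega$ independently of $n$, and \eqref{eq:chain}
completes the proof.
\end{proof}

\begin{proposition}[Races compare step counts]\label{prop:race}
Let $T,T'$ be independent transfer chains started at $0$. There is a
constant $K_4$ such that
\[
\Pr(T_n\geq T'_m)\leq K_4\,m^{15}/(m-n)^{30}\qquad(0\leq n<m).
\]
\end{proposition}

\begin{proof}
The variable $Z_n-\E Z_n$ is the sum of the martingale differences
\[
d_j=g_{n-j}(T_j)-\mathcal Kg_{n-j}(T_{j-1}),\qquad1\leq j\leq n.
\]
By Lemma~\ref{lem:lip}, $|d_j|\leq\mu+K_3(1+|Z_j-Z_{j-1}|)$, so
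$\E d_j^{30}$ is bounded uniformly in $j$ and $n$. Burkholder's
inequality \cite[Theorem~2.10]{HH} bounds $\E(\sum d_j)^{30}$ by a
constant times $\E(\sum d_j^2)^{15}$. Hence
$\E|Z_n-\E Z_n|^{30}=O(n^{15})$.

By \eqref{eq:drift}, $\E Z'_m-\E Z_n\geq\delta(m-n)$. If $T_n\geq T'_m$,
then $Z_n\geq Z'_m$, so one of these two variables deviates from its
mean by at least $\delta(m-n)/2$. Markov's inequality gives the result.
\end{proof}

Let $T^0,T^1,\ldots$ be independent transfer chains started at $0$, and
put $V^i_n=T^i_{2n+1}$. Let $\mathcal G_N$ be the event that
\begin{equation}\label{eq:good}
V^i_n<V^j_m\quad\text{whenever}\quad
m\geq N,\quad n\leq m-m^{2/3},\quad i\neq j,\quad i,j\leq5m+7 .
\end{equation}
For each $m$ there are $O(m^3)$ inequalities. By
Proposition~\ref{prop:race}, each fails with probability $O(m^{-5})$.
Thus, for some constant $K_5$,
\begin{equation}\label{eq:goodprob}
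\Pr(\mathcal G_N)\geq1-K_5/N .
\end{equation}
The events $\mathcal G_N$ increase with $N$, so almost surely they hold
for all large $N$.

\subsection{Gauges and Registers}

\begin{definition}[Timer automaton]
The \emph{timer automaton} is the one-state CSA with $6k$ activities of
law $F$, called \emph{timers}. Every timer is always enabled, is never
reactivated, and may be processed at any of the rates $0$, $1$ and
$\lambda$.
\end{definition}

Divide the timers into six \emph{banks} of size $k$. The \emph{value} of
a bank is $\lambda$ times the sum of its residuals. A \emph{transfer}
from one bank to a fresh bank proceeds as follows. The source timers run
one after another at rate $1$, each until its first completion. During
this time all target timers run at rate $\lambda$, and their completions
are ignored. Timers not involved in an operation are paused.

If the source has value $t$, the transfer lasts $t/\lambda$, and each
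target timer receives $t$ units of processing. The new value of the
target is therefore one step of the transfer chain from $t$. The source
is left fresh. A transfer almost surely involves finitely many
completions.

Four banks, $G_0,G_1,G_2$ and $Y$, are called \emph{gauges}. The other
two are spares, and are fresh between operations. A finite-memory policy
can perform the following operations.
\begin{itemize}
\item $\mathsf{Advance}(G)$ transfers $G$ to a spare and back.
\item $\mathsf{Compare}(G,G')$ starts transfers of $G$ and $G'$ to the
two spares at the same moment, notes which ends first, lets the other
finish, and transfers both back. It advances both gauges and reveals
which had the larger value.
\item $\mathsf{Reset}$ runs each timer of $Y$ until it completes, which
makes $Y$ fresh.
\item $\mathsf{Double}(G_i)$ performs $\mathsf{Reset}$ and then repeats
\[
\mathsf{Advance}(Y);\quad\mathsf{Compare}(G_i,Y)
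\]
until a comparison finds $Y$ larger.
\end{itemize}
The \emph{index} of a gauge is the number of times it has been advanced,
including by comparisons, since the start or its last reset. We write
$n_i$ for the index of $G_i$. The policy does not store the indices.

A requirement has no effect before it is processed. We may therefore
draw in advance an independent sequence of requirements for each chain,
each step of that chain, and each position in a bank, and use it when
that step is made. In this way the execution is built from the chains
$T^0,T^1,\ldots$ above. At index $n$, the gauge $G_i$ has value $V^i_n$,
and after its $j$th reset $Y$ has value $V^{j+2}_n$. From here on, the
analysis is deterministic on the event $\mathcal G_N$.

\begin{definition}[Register program]
A \emph{register program} is a finite flowchart with two integer
registers $r_1,r_2$. An instruction raises a register by one, lowers it
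by one, tests it, or is \emph{external}. A test of $r_i$ answers
``positive'' if $r_i\geq1$ and ``negative'' if $r_i\leq-1$, and may give
either answer if $r_i=0$. An external instruction outputs a symbol and
may branch on a symbol supplied by an environment. Every instruction has
a successor.
\end{definition}

We implement these instructions as follows.
\begin{itemize}
\item To raise $r_i$, double $G_i$.
\item To lower $r_i$, double the other two of $G_0,G_1,G_2$.
\item To test $r_i$, perform $\mathsf{Compare}(G_i,G_0)$, and answer
``positive'' if $G_i$ was larger.
\item At the end of every instruction, including external ones, double
each of $G_0,G_1,G_2$ once.
\end{itemize}

\begin{lemma}[Correctness of the registers]\label{lem:register}
Let $N\geq10^9$. On $\mathcal G_N$, every instruction terminates. If
$n_0,n_1,n_2\geq N$ at the start of some instruction, then from that
point on the execution is a run of the register program, in which $r_i$
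starts at an integer nearest to $\log_2(n_i/n_0)$.
\end{lemma}

\begin{proof}
Number the instructions executed from $0$. Each uses at most five resets
and increases each $n_i$. During instruction $t$, therefore, all chains
in use have numbers at most $5t+7$, and every comparison involves an
index at least $t$. So the restriction on $i,j$ in \eqref{eq:good} is
always met.

Suppose that $\mathsf{Double}(G_i)$ starts with $n_i=n$. Its $j$th
comparison is between index $n+j-1$ of $G_i$ and index $2j-1$ of $Y$. By
\eqref{eq:good}, $Y$ is larger for all sufficiently large $j$. This
proves termination.

Now let $n\geq N$. If $j\leq n-(2n)^{2/3}$, then \eqref{eq:good} with
$m=n+j-1\leq2n$ shows that $G_i$ is larger. If
$j=n+\lceil(4n)^{2/3}\rceil$, then \eqref{eq:good} with $m=2j-1\leq4n$
shows that $Y$ is larger. The final index $n'$ of $G_i$ thus satisfies
$|n'-2n|\leq3n^{2/3}$. Hence
\[
n'\geq\tfrac32n,\qquad|\log_2n'-\log_2n-1|\leq3n^{-1/3}.
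\]

In one instruction, each $G_i$ is doubled at most twice and takes part
in at most one test. If its index was $n\geq N$, the increase of
$\log_2n_i$ therefore differs from the number of its doublings by at
most $8n^{-1/3}$. Moreover, $s$ instructions after the given starting
point, all three indices are at least $(3/2)^sN$. If $r_i$ is updated as
the program prescribes, then at the start of every later instruction
\[
|\log_2(n_i/n_0)-r_i|
\leq\tfrac12+16N^{-1/3}\sum_{s\geq0}(2/3)^{s/3}\leq\tfrac34 .
\]
If $r_i\geq1$, then $n_0\leq2^{-1/4}n_i\leq n_i-n_i^{2/3}$, and the test
answers ``positive'' by \eqref{eq:good}. The case $r_i\leq-1$ is
symmetric.
\end{proof}

\subsection{Modeling Power}

A \emph{two-counter program} is a finite flowchart with counters
$x_1,x_2\in\mathbb N$. An instruction is an increment, a zero test that
decrements in its nonzero branch, or an external instruction. Halting is
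represented by a loop.

\begin{theorem}[Simulation of counter programs]\label{thm:counter}
Let $F$ be heavy and $k\lambda\geq\kappa_F$. From a two-counter program
$\mathcal M$ and a rational $\varepsilon>0$, one can compute a
finite-memory policy for the timer automaton with the following
properties, whatever symbols the environment supplies.
\begin{enumerate}
\item[(a)] With probability at least $1-\varepsilon$, the policy
executes exactly the infinite computation of $\mathcal M$ from zero
counters.
\item[(b)] Suppose that the policy is instead started, with fresh
timers, at the beginning of any instruction of $\mathcal M$. Then almost
surely every instruction terminates, and from some point on the policy
executes a computation of $\mathcal M$ from some counter values.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate $\mathcal M$ into a register program with the invariant
\begin{equation}\label{eq:inv}
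r_i\in\{3x_i-2,\ 3x_i-1\}.
\end{equation}
An increment raises $r_i$ three times. A zero test begins by testing
$r_i$. After the answer ``positive'', it lowers $r_i$ three times and
takes the nonzero branch. After the answer ``negative'', it raises $r_i$
and retests until the answer is ``positive'', lowers $r_i$ twice, and
takes the zero branch.

The answer ``negative'' implies $r_i\leq0$. The loop then ends with
$r_i\in\{0,1\}$, so the zero branch is entered with
$r_i\in\{-2,-1\}$. This holds whether or not \eqref{eq:inv} held before.
Under \eqref{eq:inv}, $r_i$ is nonzero and is positive exactly when
$x_i>0$. So the translation takes the correct branches and preserves the
invariant.

(a) Choose $N\geq\max(10^9,K_5/\varepsilon)$. The policy first advances
each of $G_0,G_1,G_2$ exactly $N$ times, which corresponds to
$r_1=r_2=0$. It lowers each register once and then runs the translated
program. By Lemma~\ref{lem:register}, the execution is correct on
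$\mathcal G_N$. Now apply \eqref{eq:goodprob}.

(b) Almost surely $\mathcal G_{N'}$ holds for some $N'\geq10^9$. After
$N'$ register instructions, all $n_i$ are at least $N'$, and
Lemma~\ref{lem:register} applies. The counter instruction then in
progress terminates, as do all later ones. Consider the later ones, and
fix $i$.

If some zero test of $x_i$ takes the zero branch, then \eqref{eq:inv}
holds from that point on, starting with $x_i=0$. Otherwise $r_i\geq0$ at
each zero test of $x_i$, so $r_i$ is bounded below. The nonzero branches
taken are then correct for any sufficiently large starting value of
$x_i$. In either case, counter $i$ is eventually simulated correctly.
\end{proof}

We now attach the timers to a finite CSA $\mathcal V$, called the
\emph{plant}. Let $\mathcal V^+$ be obtained by adding the $6k$ timers,
whose completions leave the state unchanged, and by adding a control of
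rate zero for every enabled activity of the plant. The \emph{plant
trajectory} lists the state, the plant's contingent action, the
duration, the winner and the successor state of each race in which an
activity of the plant runs.

\begin{theorem}[Timers replace the tape]\label{thm:tape}
Let $F$ be heavy. Use either six timers with rates $0,1,\kappa_F$, or
$6\kappa_F$ timers with rates $0,1$. For every finite CSA $\mathcal V$,
every untimed tape-augmented policy $\pi$ on $\mathcal V$, and every
$\varepsilon>0$, there is an untimed finite-memory policy on
$\mathcal V^+$ whose plant trajectory is within total variation distance
$\varepsilon$ of the trajectory of $\mathcal V$ under $\pi$.
\end{theorem}

\begin{proof}
By \cite{Minsky}, a two-counter program can store the history of the
plant and compute $\pi$ on it. It uses external instructions to read the
initial state, to output each contingent action, and to read the outcome
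of the ensuing race. Apply Theorem~\ref{thm:counter}(a) to this program.
Pause the timers during races of the plant, and pause the plant at all
other times.

Pausing preserves the residuals of the plant. A timer completion in
state $q$ does reactivate each enabled plant activity $a$ with
$\Pi(q,a)$. Such an activity was fresh when $q$ was entered and has been
paused since. Replacing its unused requirement does not change the law.

We may therefore drive the two plants with the same requirements and
successor choices, drawn independently of the timers. Their trajectories
coincide on the event $\mathcal G_N$ of Theorem~\ref{thm:counter}(a).
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:tape} preserves durations measured while the plant
runs. It does not preserve physical time, and the delays needed for
computation grow very quickly. The size of the finite memory depends on
$\pi$ and $\varepsilon$. The number of timers and their rates do not.
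\end{remark}

\subsection{Undecidability}

\begin{theorem}[Reachability and recurrence]\label{thm:undec}
Fix a heavy law $F$. Consider closed systems with deterministic
successor states, no reactivation, and six activities of law $F$ with
rates in $\{0,1,\kappa_F\}$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes
systems that reach a given state with probability at least
$1-\varepsilon$ from those that reach it with probability at most
$\varepsilon$.
\item[(b)] Deciding whether a given state of an irreducible system is
recurrent is $\Pi^0_2$-hard. If $F$ is a Pareto law of rational index in
$(0,1)$, the problem is $\Pi^0_2$-complete.
\end{enumerate}
The same holds with $6\kappa_F$ activities and rates in $\{0,1\}$.
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:counter}(a) to a program without input, and
take as target the first state of its halting instruction. A
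distinguishing algorithm would decide the halting problem.

(b) The set of $e$ for which the recursively enumerable set $W_e$ is
infinite is $\Pi^0_2$-complete \cite{Soare}. From $e$, construct a
two-counter program $\mathcal M_e$ without input that, from zero
counters, visits a marked instruction infinitely often exactly when
$W_e$ is infinite.

\emph{Removing the dependence on the starting configuration.}
Add counters $y,y'$ and one external instruction, $\mathsf{signal}$.
Repeat the following round.
\begin{enumerate}
\item Set $x_1$ and $x_2$ to zero. Test $x_1$ once more, with the
nonzero branch leading to $\mathsf{signal}$.
\item Move the contents of $y$ to $y'$. For each unit moved, execute one
instruction of $\mathcal M_e$, starting from its initial instruction.
\item If $\mathcal M_e$ is now at its marked instruction, execute
$\mathsf{signal}$.
\item Move the contents of $y'$ to $y$, and increment $y$.
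\end{enumerate}
The nonzero branch in step 1 is never taken in a complete round. It
ensures that the flowchart has a path to $\mathsf{signal}$ from every
instruction. From any configuration the current round ends, and
subsequent rounds examine all sufficiently large step numbers of
$\mathcal M_e$, once each. Hence, \emph{from every configuration},
$\mathsf{signal}$ is executed infinitely often exactly when $W_e$ is
infinite.

Minsky's encoding reduces the four counters to two. One counter holds a
positive integer whose exponents of $2,3,5,7$ are the four values, and
the other is auxiliary. Each encoded counter instruction consists of
loops that count down to zero. It terminates from any configuration and
leaves the auxiliary counter empty. Begin each of them by replacing a
zero in the main counter with one. Other prime factors have no effect,
so the resulting program $\mathcal M'_e$ retains the property above.

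\emph{Irreducibility.}
Form the closed system of Theorem~\ref{thm:counter} for $\mathcal M'_e$.
Let $s_*$ be the first state of $\mathsf{signal}$. In the graph, every
transfer can be completed, and every comparison can have either outcome.
Thus every instruction can be completed and every flowchart edge can be
followed. So $s_*$ is reachable from every state. Restrict the system to
the states reachable from $s_*$, and start it at $s_*$ with fresh
timers. It is irreducible. By Theorem~\ref{thm:counter}(b), the
probability of infinitely many visits to $s_*$ is one if $W_e$ is
infinite and zero otherwise.

\emph{Upper bound.}
Up to a null set, the requirements that produce a given finite path form
an open polyhedron with rational coefficients. For a Pareto law of
rational index, its probability can be effectively approximated from
below by exhausting it with rational boxes. A state is recurrent exactly
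when, for every $j\geq1$, there is $n$ such that the probability of at
least $j$ visits in $n$ races exceeds $1-1/j$. This condition is
$\Pi^0_2$.
\end{proof}

\section{Finite-Mean Models}

Fix a closed system in which every law $F_a$ has finite mean and
unbounded support. Zero rates, disabling, reactivation and random
successor states are all allowed. Let $\ell$ be the number of states and
$d$ the number of activities. Let $\rho_-$ and $\rho_+$ be the least and
greatest positive rates, and let $s_n$ be the state at the start of race
$n$.

\subsection{Return to Bounded Ages}

\begin{lemma}[Following a path]\label{lem:steer}
For all $M,h$ there are $M'$ and $p>0$ with the following property.
Suppose that all activities in a set $J$ have age at most $M$ at the
start of race $n$. Consider a path from $s_n$ with at most $h$ edges,
such that only activities in $J$ run in the source states of its edges.
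With conditional probability at least $p$ given $\mathcal F_n$, the path
is followed and all activities in $J$ have age at most $M'$ at its end.
\end{lemma}

\begin{proof}
By induction, it suffices to treat one edge $(s_n,a,s')$. Choose $L$
such that $\Fb_{a'}(L)\leq\Fb_{a'}(M)/2$ for all $a'$, and put
$M'=M+\rho_+L/\rho_-$. By \eqref{eq:residual}, the residual of $a$ is at
most $L$ with probability at least $1/2$. Independently, each other
running activity $a'$ has residual greater than $\rho_+L/\rho_-$ with
probability at least $\Fb_{a'}(M')>0$. On these events $a$ wins within
time $L/\rho_-$, and the ages in $J$ stay at most $M'$. The successor is
then $s'$ with probability bounded below.
\end{proof}

Call an activity \emph{live} at $s$ if it runs in some state reachable
from $s$, including $s$ itself. Let $A_n$ be the greatest age, at the
start of race $n$, of an activity live at $s_n$.

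\begin{lemma}[Bounded ages recur]\label{lem:ages}
There is $M$ such that, almost surely, $A_n\leq M$ for infinitely many
$n$.
\end{lemma}

\begin{proof}
We will choose thresholds $1=M_0<M_1<\cdots<M_d$ in turn. Divide the
execution into blocks of $\ell$ races. Consider a block whose first race
$n$ has $A_n>M_d$. At most $d-1$ live activities have age at most $M_d$.
Hence, for some $j<d$, no live activity has age in $(M_j,M_{j+1}]$. Call
the least such $j$ the \emph{type} of the block.

A live activity is \emph{old} if its age at the start of the block
exceeds $M_{j+1}$. The other live activities form a set $J$ and have age
at most $M_j$. Call the block \emph{successful} if, during it, one of
the requirements initially held by old activities is completed, is
discarded, or receives at least $\rho_-$ units of processing.

\emph{Success is likely.}
Take a shortest path from $s_n$ to a state in which an old activity
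runs. It has at most $\ell-1$ edges, and before its last state only
activities in $J$ run. By Lemma~\ref{lem:steer}, with probability at
least $p$ it is followed and the ages in $J$ end at most $M'$. Here $p$
and $M'$ depend only on $M_j$ and the system. With further conditional
probability at least $\prod_a\Fb_a(M'+\rho_+)$, every running activity
in $J$ then has residual greater than $\rho_+$.

On these events the block is successful. This is immediate if an old
requirement was discarded along the path. Otherwise the next race either
lasts at least one time unit, during which an old activity runs, or is
won by an old activity. Thus a block of type $j$ is successful with
conditional probability at least some $p_j>0$ that depends on $M_j$ but
not on $M_{j+1}$.

\emph{Success is rare.}
Let $\xi_a$ have law $F_a$. Since the means are finite, we can choose
$M_{j+1}>M_j$ so that
\[
\ell\sum_a\E\bigl[(1+\xi_a/\rho_-)\mathbf 1_{\{\xi_a>M_{j+1}\}}\bigr]
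\leq\frac{p_j}{2d}.
\]
A requirement of size $\xi$ accounts for at most $1+\xi/\rho_-$
successful blocks. It accounts for none of type $j$ unless
$\xi>M_{j+1}$. In the first $N$ blocks, each activity draws at most
$N\ell+1$ requirements. By the strong law of large numbers, the
successful blocks of type $j$ almost surely have upper density at most
$p_j/(2d)$.

By the strong law for bounded martingale differences, the number of
successful blocks of type $j$ among the first $N$ is at least $p_j$
times the number of blocks of type $j$, minus $o(N)$. So blocks of type
$j$ have upper density at most $1/(2d)$. Summing over $j$, the blocks
that start with $A_n>M_d$ have upper density at most $1/2$. Take
$M=M_d$.
\end{proof}

\subsection{Qualitative Behavior}

\begin{theorem}[Fairness under finite means]\label{thm:fair}
Consider a closed system whose laws are continuous, with finite means
and unbounded supports.
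\begin{enumerate}
\item[(a)] Almost surely, the execution enters a bottom strongly
connected component of the graph and traverses every finite path in that
component infinitely often.
\item[(b)] Whether an $\omega$-regular set of paths has probability one
depends only on the graph and the support of $\nu_0$. In particular, the
answer is the same as with exponential laws.
\item[(c)] Every infinite word that is not ultimately periodic is
generated with probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be as in Lemma~\ref{lem:ages}. Whenever $s_n=s$ and $A_n\leq M$,
Lemma~\ref{lem:steer} applies to every finite path from $s$, with $J$
the set of live activities.

(a) Almost surely, some state $s$ is visited infinitely often with
$A_n\leq M$. Fix a finite path from $s$ and a race number $m$. At all
such times $n\geq m$, the conditional probability that the path is
traversed after race $m$ begins is bounded below. By L\'evy's zero--one
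law, this traversal occurs almost surely. So every finite path from $s$
is traversed infinitely often. One such path enters a bottom component,
which cannot be left. Hence $s$ lies in that component.

(b) Take the product with a deterministic Muller automaton for the set.
This is again a closed system. By Lemma~\ref{lem:steer}, every bottom
component reachable from the support of the initial distribution is
reached with positive probability. By (a), the set has probability one
exactly when all these components satisfy the acceptance condition.

(c) Call a state \emph{branching} if two finite paths from it generate
words neither of which is a prefix of the other. Suppose that the event
$E$ of generating an infinite word $w$ has positive probability. When
$s_n$ is branching and $A_n\leq M$, at least one of the two paths
excludes $E$. So $\Pr(E\mid\mathcal F_n)$ is bounded away from one at
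these times. On $E$, this conditional probability almost surely tends to
one. By Lemma~\ref{lem:ages}, some execution generating $w$ therefore
visits a nonbranching state $s$ infinitely often.

Since $w$ is infinite, some cycle through $s$ generates a nonempty word
$v$. The word generated by any finite path from $s$ is prefix-comparable
with every power of $v$. Hence $w$ ends in $v^\omega$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:tape} thus fails for any number of timers of finite
mean and unbounded support. Take a one-state plant with two exponential
activities. Let $\pi$ run one of them in each race, as prescribed by a
computable word that is not ultimately periodic. By
Theorem~\ref{thm:fair}(c), every finite-memory policy has a plant
trajectory at total variation distance one from that of $\pi$.
\end{remark}

\subsection{The Pareto Dichotomy}

\begin{corollary}\label{cor:pareto}
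Let $\alpha>0$ with $\alpha\neq1$. For closed systems in which every
activity has the Pareto law of index $\alpha$ and zero rates are
allowed, the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha<1$;
\item[(ii)] for every computable infinite word and every
$\varepsilon>0$, some system generates that word with probability at
least $1-\varepsilon$;
\item[(iii)] some infinite word that is not ultimately periodic is
generated by some system with positive probability;
\item[(iv)] recurrence is undecidable for irreducible systems.
\end{enumerate}
For rational $\alpha>1$, reachability probabilities can be computed to
any prescribed accuracy.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:counter}(a) and~\ref{thm:undec}(b) show that (i)
implies (ii) and (iv). Clearly (ii) implies (iii). If $\alpha>1$,
Theorem~\ref{thm:fair}(c) refutes (iii). By Theorem~\ref{thm:fair}(a),
every state of an irreducible system is then recurrent, which refutes
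(iv).

For the last assertion, consider the event of reaching the target, and
the event of first reaching a state from which the target is
unreachable. Both probabilities can be effectively approximated from
below, as in the proof of Theorem~\ref{thm:undec}, with each path
weighted by its rational transition probabilities. By
Theorem~\ref{thm:fair}(a), they sum to one.
\end{proof}

\section{Conclusion}

The timing laws of a controlled stochastic automaton affect the policy
hierarchy. With a heavy law, a fixed number of pausable activities gives
a finite-memory policy the power of a tape, up to an arbitrarily small
error and a slowdown. With continuous laws of finite mean and unbounded
support, the qualitative behavior under finite-memory policies is that
of a finite Markov chain.

Three questions remain open. The Pareto law of index one is covered by
neither argument, since its mean is infinite and the integral used in
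Lemma~\ref{lem:residual}(a) diverges. The simulation relies on pausing,
and we do not know whether strictly positive rates suffice. Finally, we
have not shown that six is the least possible number of activities.

\section*{AI Assistance Statement}

This paper was written by an AI system. Its proofs have not been
refereed or machine-checked.

\end{document}
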